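# Cost Space Is Easier Than a Single Cost: Agnostic Learning of Gaussian Halfspaces under Sampled Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao et al. proposed to treat the misclassification cost as a random draw and to train one model for all costs and class priors. We determine how hard it is to compete with linear classifiers in this setting, assuming that some mixture of the two class distributions is the standard Gaussian on $\mathbb R^d$. This covers Gaussian features with arbitrary labels, and a Gaussian negative class with an arbitrary positive class.

At one fixed cost, excess cost $\epsilon$ is known to have statistical query (SQ) complexity $d^{\Theta(1/\epsilon^2)}$. We show that spreading the cost lowers this exponent. In time $d^{O(k)}$, without seeing the costs or the test prior, our algorithm outputs one nonlinear score. Its average excess cost over the best halfspace for each cost is $O(k^{-1/2}Q(k^{-1/2})+e^{-\Omega(k)})$, where $Q$ is the concentration function of the log-odds of the cost. Every Beta distribution and every bounded cost density therefore needs only time $d^{O(1/\epsilon)}$.

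We prove SQ lower bounds that match at the worst test prior, for these cost distributions and for every cost distribution supported away from 0 and 1. We also show that the saving disappears when halfspaces are replaced by slabs. Finally, for Gaussian features without prior shift and a bounded cost density, we globally solve the bilevel problem of choosing a linear score and its thresholds, to accuracy $\epsilon$, in time $d^{O(1/\epsilon)}2^{\mathrm{poly}(1/\epsilon)}$.

## 1 Introduction

The ROC curve describes a scoring function at all thresholds. Cost-sensitive learning selects one point of this curve, according to the misclassification cost and the class prior. Both are often unknown during training. Shao et al. [23] therefore model the cost as sampled data, and ask for a model with two attributes:

**Attr.1**: It remains good when the class prior changes at test time.

**Attr.2**: It is good across a cost distribution that is not specified in advance.

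Their bilevel algorithm is analyzed through convergence to a stationary point. This leaves open how far the resulting cost is from the best achievable cost, and how much computation is needed to close the gap.

For a single cost, the answer is known in the basic case of linear classifiers and Gaussian features. Excess error $\epsilon$ is reached in time $d^{O(1/\epsilon^2)}$ [16, 8], and SQ algorithms cannot do better [9]. Serving every cost with one model appears to be at least as hard. This paper studies the following question:

> *How does the cost distribution affect the computation needed to compete with the best linear classifier at each cost?*

**The exponent is determined by the largest mass that the cost distribution puts on a short interval.** The reason is that, on any one data distribution, only a small set of costs can be hard.

Table 1: The exponent $k$ for average excess cost $\epsilon$ under Assumption 3.1. Time $d^{O(k)}$ suffices for all test priors, and SQ algorithms need $d^{\Omega(k)}$ at the worst test prior.

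| Cost distribution | Exponent $k$ |
|---|---|
| One fixed cost (known for Gaussian features [16, 8, 9]) | $\Theta(\epsilon^{-2})$ |
| $n_c$ costs evenly spread over $[1/4,3/4]$ | $\Theta(\epsilon^{-1}+(n_c\epsilon)^{-2})$ |
| Compact support in $(0,1)$ and $Q(\gamma)\asymp\gamma^{a}$ | $\Theta(\epsilon^{-2/(1+a)})$ |
| Any Beta distribution or bounded density | $\Theta(\epsilon^{-1})$ |

Our contributions, all under Assumption 3.1, are as follows.

- We learn one score that attains the bounds of Tab. 1 for all cost distributions and test priors at once (Thm. 6.2). The cost and the prior enter only through an explicit threshold at test time.
- For Gaussian features without prior shift, we find a nearly optimal *linear* score for the expected cost. The running time has an extra factor that does not depend on $d$ (Thm. 6.3).
- We prove the matching SQ lower bounds, and show that averaging over costs does not remove the exponent $\epsilon^{-2}$ for slabs (Thm. 7.1).

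## 2 Observation and Motivation

This section is informal. Polynomials of degree $k$ approximate a Gaussian halfspace to error about $\gamma=k^{-1/2}$. Two observations improve $\gamma$ to $\gamma^2$ on average over costs.

**(1) The error can be made relative.** Let $f$ be our current classifier and $h$ a competing halfspace, and suppose they disagree on mass $r$. Using $f$ to localize, we can approximate $h$ to error about $\gamma r$. This alone gives nothing, because $r$ may be constant.

**(2) Neighboring costs pay for disagreement.** The union and the intersection of $f$ and $h$ have the same total cost as $f$ and $h$. Evaluate the union at a cost that favors positive predictions by $\delta$, and the intersection at a cost that discourages them by $\delta$. This gains $\delta r$, which cancels the approximation error when $\delta\approx\gamma$.

What remains is a second difference, at step $\gamma$, of the learner's own cost curve. That curve is concave with bounded slope. Its second difference can be of order $\gamma$ at one cost, but it is of order $\gamma^2$ on average.

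## 3 Preliminaries

**Notations.** Let $P_+$ and $P_-$ be the class distributions on $\mathbb R^d$, $d\ge2$. The learner can sample from each. Let $G=N(0,I_d)$, and write $Pg=\int g\,dP$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

A classifier is a measurable map to $\{0,1\}$. The class $\mathcal H$ consists of the halfspaces $\mathbb I[w\cdot x\ge\tau]$ with $\|w\|=1$ and $\tau\in[-\infty,\infty]$. We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. Throughout, $k\ge2$ is even, and
$$\gamma=k^{-1/2},\qquad \eta=2^{-k}.$$
The symbols $C,C_i,c_i$ are positive absolute constants, and $C$ may change between lines. As usual for polynomial regression, we count real arithmetic operations and charge polynomial time for linear programs.

**Assumption 3.1.** $G=\theta P_++(1-\theta)P_-$ for some $\theta\in[0,1]$, which need not be known.

For $0<\theta<1$ this is the standard agnostic model: Gaussian features, arbitrary labels and any class imbalance. For $\theta=0$ the negatives are Gaussian and the positives are unrestricted.

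**Cost function.** For a cost $c\in(0,1)$ and a test prior $\pi\in(0,1)$, put $\alpha=c\pi$ and $\beta=(1-c)(1-\pi)$. The cost of a classifier, as in [23], is
$$\mathcal L(f;c,\pi)=\alpha(1-P_+f)+\beta P_-f=\alpha-\Lambda_{\alpha,\beta}(f),\qquad \Lambda_{\alpha,\beta}(f):=\alpha P_+f-\beta P_-f .$$
We call $\Lambda$ the gain. For a cost distribution $\mu$ on $(0,1)$, define
$$Q_\mu(\gamma)=\sup_{a\in\mathbb R}\ \mathbb P_{c\sim\mu}\big[\operatorname{logit}c\in[a,a+\gamma]\big],\qquad \operatorname{logit}c=\log\frac c{1-c}.$$
Since $\log(\alpha/\beta)=\operatorname{logit}c+\operatorname{logit}\pi$, a change of prior is a translation on this scale.

**Known results.** The main algorithm uses two published results.

**Fact 3.2** ([1, Ch. 2], [19, Thm. 1.1]). *For $|b|\le\sqrt k$ there are polynomials of degree at most $2k$ with $p_b^-(x)\le\mathbb I[x\ge b]\le p_b^+(x)$ on $\mathbb R$ and $\mathbb E_{N(0,1)}[p_b^+-p_b^-]\le C\gamma\varphi(b)$.*

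These are the Chebyshev–Markov–Stieltjes polynomials. Their expected gap equals the Christoffel function at $b$ [1], which is estimated in [19].

**Fact 3.3** ([11, 12]). *Given examples $(x,f(x))$ with $x\sim G$, one can find, in time $\mathrm{poly}(d,1/\eta,\log(1/\zeta))$ and with probability $1-\zeta$, a halfspace $h_f$ with*
$$G|h_f-f|\le C_0\inf_{h\in\mathcal H}G|h-f|+\eta .$$

We call such an $h_f$ a *reference* for $f$ and write $w_f$ for its unit normal, chosen arbitrarily if $h_f$ is constant.

## 4 Problem Formulation

A score $s:\mathbb R^d\to[0,1]$ is used with the threshold $\beta/(\alpha+\beta)$. Its regret is
$$\mathrm{Reg}(s;c,\pi)=\mathcal L\Big(\mathbb I\big[s\ge\tfrac{\beta}{\alpha+\beta}\big];c,\pi\Big)-\inf_{h\in\mathcal H}\mathcal L(h;c,\pi).$$
The competitor may change its direction with the cost. Our main problem is
$$(OP0)\qquad\text{find one } s \text{ that makes }\ \mathbb E_{c\sim\mu}\,\mathrm{Reg}(s;c,\pi)_+\ \text{ small for every }\mu\text{ and }\pi .$$
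The positive part prevents gains at some costs from hiding losses at others.

If the score must be linear, we obtain the bilevel problem
$$(OP1)\qquad \min_{\|w\|=1}\ J_\mu(w):=\mathbb E_{c\sim\mu}\ \inf_\tau\ \mathcal L\big(\mathbb I[w\cdot x\ge\tau];c,\pi\big).$$
Its inner problem is that of [23]. Its outer objective is the expected cost itself, where [23] uses a weighted AUC.

There are three challenges in $(OP0)$:

**(1)** Approximating an unknown halfspace with error proportional to its disagreement with a known classifier (Sec. 5.1).

**(2)** Optimizing over the approximants when one class has no moment bounds (Sec. 5.2).

**(3)** Turning a relative error into a small absolute error at most costs (Sec. 5.3).

All proofs are in Appendix B.

## 5 Methodology

### 5.1 The Local Approximation of Halfspaces

Let $f$ be a classifier with a reference. Split $\mathbb R$ into $2^k$ intervals $I$, each of Gaussian mass $\eta$. Let $W_f$ be the linear space of functions that agree with a polynomial of degree at most $2k$ on each set $\{f=i\}\cap\{w_f\cdot x\in I\}$. Its dimension is $d^{O(k)}$. Define
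$$\omega(u)=\sqrt{\log\frac e{\min(u,1-u)}},\qquad 0<u<1 .$$

**Lemma 5.1.** *For every $h\in\mathcal H$ and each $g\in\{f\vee h,\ f\wedge h\}$, there are $q^-,q^+\in W_f$ with $q^-\le g\le q^+$ everywhere and*
$$G(q^+-q^-)\le C\gamma\int_{G(f\wedge h)}^{G(f\vee h)}\omega(u)\,du+Ce^{-k/2}.\tag{1}$$

The interval of integration has length $G|f-h|$, so (1) is a relative bound. The weight $\omega$ accounts for strongly biased halfspaces.

### 5.2 The Optimization at One Cost

For a linear space $W$ of functions, define
$$\mathrm{Val}(W;\alpha,\beta)=\sup\Big\{\Lambda_{\alpha,\beta}(g)-2\min\big(\alpha P_+(q^+-q^-),\ \beta P_-(q^+-q^-)\big)\Big\}.$$
The supremum is over classifiers $g$ and pairs $q^-\le g\le q^+$ in $W$, with the convention $0\cdot\infty=0$.

**Lemma 5.2.** *Let $\alpha,\beta\in[0,2]$. Using $\mathrm{poly}(\dim W,1/\eta,\log(1/\zeta))$ samples, operations and evaluations of a basis of $W$, one can find with probability $1-\zeta$ a classifier $\mathbb I[q>t]$, $q\in W$, whose gain is at least $\mathrm{Val}(W;\alpha,\beta)-\eta$.*

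The gap $q^+-q^-$ needs to be small under only one of the two classes.

### 5.3 From Neighboring Costs to Small Regret

**Definition 5.3.** A *pool* $\mathcal F$ is a finite set of classifiers that contains both constants, with a reference for each member. Put $\Gamma(\alpha,\beta)=\max_{f\in\mathcal F}\Lambda_{\alpha,\beta}(f)$. The pool is *stable* if
$$\Gamma(\alpha,\beta)\ge\mathrm{Val}(W_f;\alpha,\beta)-8\eta\qquad\text{for all } f\in\mathcal F\text{ and }\alpha,\beta\in[0,2].$$

**Theorem 5.4.** *Under Assumption 3.1, a stable pool satisfies, for every $\mu$ and $\pi$,*
$$\mathbb E_{c\sim\mu}\Big(\sup_{h\in\mathcal H}\Lambda_{\alpha,\beta}(h)-\Gamma(\alpha,\beta)\Big)_+\le C\,\bar\pi\log(1/\bar\pi)\,\gamma\,Q_\mu(\gamma)+Ce^{-c_0k},$$
*where $\bar\pi=\min(\pi,1-\pi)$.*

## 6 Optimization Algorithm

### 6.1 Main Idea of the Algorithm

Alg. 1 keeps one classifier for each point of a grid of operating conditions. Each classifier supplies a local function space, which is then tried at *every* grid point. When no improvement is found, the pool is stable. The pool is then merged into one score by the following standard step.

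**Lemma 6.1.** *Given $N$ classifiers, one can find with probability $0.999$, using $\mathrm{poly}(N/\eta)$ samples, operations and evaluations, a score $s$ with the following property. For all $\alpha,\beta>0$ with $\alpha+\beta\le1$, the gain of $\mathbb I[s\ge\beta/(\alpha+\beta)]$ is at least the best of the $N$ gains minus $\eta$.*

---

**Algorithm 1** Learning one score for all costs

**Input:** $k$, and samples from $P_+$ and $P_-$.

**Initialize:** $Z=(\eta\mathbb Z\cap[0,2])^2$, and $f_z=0$ for all $z\in Z$.

1. Set $\mathcal F=\{0,1\}\cup\{f_z:z\in Z\}$. Compute a reference for each member by Fact 3.3, using self-generated Gaussian points.
2. For each $f\in\mathcal F$ and $z\in Z$:
   - Obtain a classifier $g$ from Lemma 5.2 with $W=W_f$ and $(\alpha,\beta)=z$.
   - Estimate $\Lambda_z(g)$ and $\Lambda_z(f_z)$ to within $\eta$ on fresh samples.
   - If the first estimate exceeds the second by more than $3\eta$, replace $f_z$ by $g$.
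3. If a replacement was made, return to Step 1. Otherwise output the score that Lemma 6.1 builds from $\mathcal F$.

---

### 6.2 Analysis of the Algorithm

**Theorem 6.2.** *Under Assumption 3.1, Alg. 1 uses $d^{O(k)}$ samples and time. With probability at least $0.99$, its output satisfies, simultaneously for all cost distributions $\mu$ and test priors $\pi$,*
$$\mathbb E_{c\sim\mu}\,\mathrm{Reg}(s;c,\pi)_+\le C\,\bar\pi\log(1/\bar\pi)\,\frac{Q_\mu(k^{-1/2})}{\sqrt k}+Ce^{-c_0k}.\tag{2}$$

Point masses $\mu$ give regret $O(k^{-1/2})$ at every cost. If $\operatorname{logit}c$ has density at most $B$, the same score has average regret $O((1+B)/k)$. This includes all Beta distributions and all bounded densities on $(0,1)$. The bound does not depend on the imbalance $\theta$.

### 6.3 Global Optimization over Linear Scores

Let $\widetilde Q_\mu(\gamma)=\sup_a\mu([a,a+\gamma])$ be the concentration function on the original cost scale.

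**Theorem 6.3.** *Suppose Assumption 3.1 holds with $\theta=\pi$, and labeled examples are drawn with prior $\pi$. In time $d^{O(k)}2^{\mathrm{poly}(k)}$, using $\mathrm{poly}(k)$ costs sampled from $\mu$, one can find with probability at least $0.99$ a unit vector $\hat w$ with*
$$J_\mu(\hat w)\le\inf_{\|w\|=1}J_\mu(w)+C\,\frac{\widetilde Q_\mu(k^{-1/2})}{\sqrt k}.$$

For a bounded cost density, the error is $O(1/k)$.

## 7 Lower Bounds

An SQ algorithm with tolerance $\nu$ submits functions $\chi:\mathbb R^d\to[-1,1]$ and receives $P_+\chi$ and $P_-\chi$ up to error $\nu$. We allow it to know $\mu,\pi,\theta$ and to output an unrelated classifier $f_c$ for each cost.

**Theorem 7.1.** *Let $d\ge C$ and $k\le d^{1/4}$. Fix any $\mu$, $\pi$ and $\theta$. Consider a randomized SQ algorithm with tolerance $\nu=d^{-k/10}$ that makes at most $\exp(d^{1/3})$ queries. Put $\ell=\operatorname{logit}c+\operatorname{logit}\pi$.*

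**(a)** *For some $P_\pm$ satisfying Assumption 3.1 with this $\theta$, and some valid oracle, the expected value of $\mathcal L(f_c;c,\pi)-\inf_{h\in\mathcal H}\mathcal L(h;c,\pi)$ is at least*
$$c_1\,\pi(1-\pi)\,\gamma\ \mathbb P_{c\sim\mu}\big[|\ell|\le c_1\gamma\big]-2\nu .$$

**(b)** *If $\mathcal H$ is replaced by the slabs $\mathbb I[|w\cdot x|\le\tau]$ and the two constants, the same statement holds with the bound*
$$c_1\,\pi(1-\pi)\,\gamma\ \mathbb P_{c\sim\mu}\big[-\tfrac15\le \ell\le0\big]-2\nu .$$

By (b), slabs need exponent $\Omega(\epsilon^{-2})$ even for uniform costs. So the saving in Thm. 6.2 depends on the geometry of halfspaces.

**Corollary 7.2.** *Suppose that $\mu$ has compact support in $(0,1)$, or has an atom, or that $\operatorname{logit}c$ has a bounded density. For $d\ge d_0(\mu)$ and $k\le d^{1/4}$, the suprema over $\pi$ of the upper bound (2) and of the lower bound in Thm. 7.1(a) are both of order $\gamma Q_\mu(\gamma)$. The constants depend only on $\mu$. In the first case they depend only on a compact interval containing the support.*

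Solving $\gamma Q_\mu(\gamma)\asymp\epsilon$ for $k$ gives Tab. 1.

## 8 Conclusion

When one mixture of the classes is Gaussian, a single score can compete with all halfspaces across costs and priors. For diffuse costs this takes time $d^{O(1/\epsilon)}$, compared with $d^{O(1/\epsilon^2)}$ for one fixed cost. For the cost distributions of Cor. 7.2, the concentration function determines the exponent. The lower bounds are for SQ algorithms, and the algorithms are meant to establish exponents, not to be practical. Non-Gaussian mixtures remain open, as does removing the factor $2^{\mathrm{poly}(k)}$ from Thm. 6.3.

# A Related Work

**ROC curves and cost space.** Provost and Fawcett [22] keep a pool of classifiers and use its ROC convex hull. Hand [15] averages the minimal cost over a Beta distribution. Shao et al. [23] train against sampled costs. These works do not give the complexity of competing with a hypothesis class.

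**Agnostic learning under the Gaussian.** Polynomial regression was introduced in [16] and extended in [18, 21]. Its SQ optimality at a fixed cost is proved in [9], building on [10]. Thm. 7.1 uses their construction and tracks the interval of costs on which it stays hard. Lemma 5.2 adapts the use of one-sided approximation in reliable learning [17].

**Localization.** The closest algorithmic work is Daniely's [4], which combines localization [2] with polynomial regression. It and its successors [7, 5] reach error $(1+\gamma)\mathrm{opt}+\epsilon$. Observation (1) of Sec. 2 comes from this line of work. When $\mathrm{opt}$ is constant, such a guarantee needs $\gamma\approx\epsilon$ to give additive error $\epsilon$. Thm. 5.4 is the new step that allows $\gamma\approx\sqrt\epsilon$ for diffuse costs, whatever the value of $\mathrm{opt}$. A small discount on a disagreement region is also used in [3], for statistical rates with abstention.

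**Proper learning.** The gradient covariance matrix in the proof of Thm. 6.3 is from [7], and is also used in [24]. Enlarging the subspace iteratively follows [6]. Our addition is the localized error bound and its average over costs.

**Omniprediction.** Omnipredictors [14] give one score for many losses, and [13] merges cost-specific classifiers into one predictor. Lemma 6.1 is a simple version of this known step. A guarantee at the worst cost includes the fixed-cost problem, so it is subject to the lower bound of [9].

# B Proofs

We use the standard bounds $\varphi(b)\le(1+|b|)\bar\Phi(|b|)$ and $\bar\Phi(|b|)\le e^{-b^2/2}$.

## B.1 Proof of Lemma 5.1

**Step 1: all thresholds.** For $b>\sqrt k$, take $p_b^-=0$ and $p_b^+=(x/b)^k$. Their expected gap is at most $(k-1)!!/k^{k/2}\le Ce^{-k/2}$. For $b<-\sqrt k$, take $p_b^-=1-(x/b)^k$ and $p_b^+=1$. For $b=\pm\infty$, take constants. With Fact 3.2, for every $b$,
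$$\mathbb E[p_b^+-p_b^-]\le C\gamma\varphi(b)+Ce^{-k/2}.\tag{3}$$

**Step 2: a sandwich on each interval.** It suffices to find $q^-\le h\le q^+$ that satisfy (1) and are polynomials of degree at most $2k$ on each set $\{w_f\cdot x\in I\}$. Indeed, $f+(1-f)q^\pm$ then sandwich $f\vee h$, and $fq^\pm$ sandwich $f\wedge h$, with no larger gap.

Constant $h$ is trivial, so let $h=\mathbb I[w\cdot x\ge\tau]$ with $\tau$ finite. Write $w=\rho w_f+\sigma v$, where $v\perp w_f$ is a unit vector and $\sigma\ge0$. Put $z=w_f\cdot x$. If $\sigma=0$, then $h$ is constant on all but at most two of the intervals, and a gap of $2\eta$ suffices.

If $\sigma>0$, then $h=\mathbb I[v\cdot x\ge b(z)]$ with $b(z)=(\tau-\rho z)/\sigma$. On $\{z\in I\}$, set
$$q^+=p^+_{\inf_Ib}(v\cdot x),\qquad q^-=p^-_{\sup_Ib}(v\cdot x).$$
Under $G$, the variables $z$ and $v\cdot x$ are independent. The functions $\bar\Phi(b(z))$ and $\varphi(b(z))$ have total variation at most 1, and each interval has mass $\eta$. Hence (3) gives
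$$G(q^+-q^-)\le C\gamma\,\mathbb E\varphi(b(z))+Ce^{-k/2}.\tag{4}$$
The joint density of $(z,w\cdot x)$ at $(z,\tau)$ is $\varphi(z)\varphi(b(z))/\sigma$. So for bounded $F$,
$$\mathbb E\big[\varphi(b(z))F(b(z))\big]=\sigma\varphi(\tau)\,\mathbb E[F(v\cdot x)\mid w\cdot x=\tau].\tag{5}$$
In particular, $\mathbb E\varphi(b(z))=\sigma\varphi(\tau)$.

**Step 3: comparison with the disagreement.** Given $w\cdot x=\tau$, we have $v\cdot x\sim N(\sigma\tau,1-\sigma^2)$. Since $h_f$ is a function of $z$, (5) and Jensen's inequality give
$$G|h-h_f|\ge\mathbb E\bar\Phi(|b(z)|)\ge\mathbb E\frac{\varphi(b(z))}{1+|b(z)|}\ge\frac{\sigma\varphi(\tau)}{2+|\tau|}.$$
Put $r=G|h-f|$ and $m=\bar\Phi(|\tau|)\le1/2$. Then $G|h-h_f|\le(C_0+1)r+\eta$. Also $\varphi(\tau)\le(1+|\tau|)m$ and $2+|\tau|\le4\omega(m)$. Therefore
$$\sigma\varphi(\tau)\le C\omega(m)\min(r,m)+C\omega(m)\min(\eta,m).$$
Since $t\sqrt{\log(e/t)}$ increases on $(0,1]$, the second term is at most $C\eta\sqrt{\log(e/\eta)}\le Ce^{-k/2}$.

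The interval $[G(f\wedge h),G(f\vee h)]$ has length $r$ and contains $Gh\in\{m,1-m\}$. Take a subinterval of length $\min(r,m)$ containing $Gh$. On it, $\min(u,1-u)\le2m$, so $\omega(u)\ge\omega(m)/2$. Thus $\omega(m)\min(r,m)$ is at most twice the integral in (1). Substituting into (4) finishes the proof. ∎

## B.2 Proof of Lemma 5.2

The value $\mathrm{Val}$ is a deterministic number in $[0,2]$. Fix a triple $(g,q^-,q^+)$ within $\eta/4$ of it, and let $E<\infty$ be the minimum appearing in its objective.

Draw $n$ points from each class, with empirical measures $\hat P_\pm$ and empirical gain $\hat\Lambda$. Solve the linear program
$$\max_{q\in W}\ \ \alpha\hat P_+\min(q,1)-\beta\hat P_-\max(q,0).$$
At $q^+$ the objective is at least $\hat\Lambda(g)-\beta\hat P_-(q^+-g)$. At $q^-$ it is at least $\hat\Lambda(g)-\alpha\hat P_+(g-q^-)$. One of the two subtracted terms has mean at most $E$, and both are nonnegative. By Markov's inequality, the optimum is at least $\hat\Lambda(g)-2E$ with probability at least $1/2$.

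Let $q$ be a maximizer and $\bar q$ its truncation to $[0,1]$. Since $\min(q,1)\le\bar q\le\max(q,0)$, the gain $\hat\Lambda(\bar q)$ is at least the optimum. Since $\bar q=\int_0^1\mathbb I[q>t]\,dt$, the empirically best threshold does at least as well.

The classifiers $\mathbb I[q>t]$ have VC dimension at most $\dim W+1$. For $n=C(\dim W+1)/\eta^2$, with probability at least $0.9$, their empirical gains and that of $g$ are all accurate to $\eta/4$. So one trial reaches gain $\mathrm{Val}-3\eta/4$ with probability at least $0.4$. Run $O(\log(2/\zeta))$ trials, and select among them on fresh data with loss at most $\eta/4$. ∎

## B.3 Proof of Theorem 5.4

**Step 1: the ROC hull.** For $u\in[0,1]$, let
$$\Delta(u)=\max\{P_+g-P_-g:\ g\in\operatorname{conv}\mathcal F,\ Gg=u\}.$$
This function is concave and piecewise linear. Let $\Delta'$ be its right derivative, or its left derivative at $u=1$.

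By Assumption 3.1, a maximizer has $P_+g=u+(1-\theta)\Delta(u)$ and $P_-g=u-\theta\Delta(u)$. Both are functions of $u$ with values in $[0,1]$. Because the pool contains the constants, the first equals 1 at $u=1$ and the second equals 0 at $u=0$. The first is concave and the second convex, so both are nondecreasing. Their derivatives
$$A(u)=1+(1-\theta)\Delta'(u),\qquad B(u)=1-\theta\Delta'(u)$$
therefore satisfy
$$A,B\ge0,\qquad \int_0^1A\le1,\qquad\int_0^1B\le1,\qquad\theta A+(1-\theta)B=1.\tag{6}$$
They do not depend on $c$ or $\pi$.

Fix $c$ and $\pi$, write $\Lambda=\Lambda_{\alpha,\beta}$, and define
$$\psi(u)=\alpha A(u)-\beta B(u),\qquad \kappa=\Big(\frac\theta\alpha+\frac{1-\theta}\beta\Big)^{-1}\le1 .$$
The function $\psi$ is nonincreasing. The weights $\kappa\theta/\alpha$ and $\kappa(1-\theta)/\beta$ sum to 1. This has two consequences:
$$\min(\alpha P_+F,\ \beta P_-F)\le\kappa\,GF\quad\text{for every function }F\ge0,\tag{7}$$
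$$\kappa\ \text{ lies between }\ \alpha A(u)\ \text{ and }\ \beta B(u)\quad\text{for every }u.\tag{8}$$

**Step 2: neighboring costs.** For $|\delta|\le\kappa/2$, we have $\Lambda+\delta G=\Lambda_{\alpha',\beta'}$, where
$$\alpha'=\alpha+\delta\theta\in[\tfrac\alpha2,\tfrac{3\alpha}2],\qquad \beta'=\beta-\delta(1-\theta)\in[\tfrac\beta2,\tfrac{3\beta}2].$$
Write $\Gamma_\delta=\Gamma(\alpha',\beta')$. We have the identity
$$\Lambda(g)=(\alpha-\beta)Gg+\big(\alpha(1-\theta)+\beta\theta\big)(P_+g-P_-g).\tag{9}$$
So the best gain in $\operatorname{conv}\mathcal F$ at Gaussian mass $u$ is a concave function of $u$ with derivative $\psi$. Adding $\delta u$ and maximizing over $u$ gives
$$\Gamma_\delta-\Gamma_0=\int_0^1\big[(\psi+\delta)_+-\psi_+\big]\,du.\tag{10}$$

Choose $f\in\mathcal F$ with $\Lambda(f)=\Gamma_0$, and let $h\in\mathcal H$. Put $u_1=G(f\vee h)$ and $u_0=G(f\wedge h)$, and let $\mathcal E$ be the right side of (1). Stability, Lemma 5.1 and (7) show that for all $\delta_0,\delta_1\in[0,\kappa/2]$,
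$$\Lambda(f\vee h)\le\Gamma_{\delta_1}-\delta_1u_1+3\kappa\mathcal E+8\eta,$$
$$\Lambda(f\wedge h)\le\Gamma_{-\delta_0}+\delta_0u_0+3\kappa\mathcal E+8\eta .$$
Add these and use $f\vee h+f\wedge h=f+h$:
$$\Lambda(h)-\Gamma_0\le\big[\Gamma_{\delta_1}-\Gamma_0-\delta_1u_1\big]+\big[\Gamma_{-\delta_0}-\Gamma_0+\delta_0u_0\big]+6\kappa\mathcal E+16\eta.\tag{11}$$

**Step 3: choosing the shifts.** Take $\delta_1=\min(\psi_-(u_1),\kappa/2)$. By (10), the first bracket of (11) is the integral of
$$(\psi+\delta_1)_+-\psi_+-\delta_1\mathbb I[u<u_1].$$
For $u>u_1$ this vanishes, because either $\delta_1=0$ or $\psi(u)\le-\delta_1$. For $u<u_1$ it equals $-\min(\psi_-,\delta_1)$. This is $-\min(\psi_-,\kappa/2)$, because $\psi_-$ is nondecreasing.

In the same way, $\delta_0=\min(\psi_+(u_0),\kappa/2)$ makes the second bracket equal to $-\int_{u_0}^1\min(\psi_+,\kappa/2)\,du$. The two brackets therefore sum to at most $-\int_{u_0}^{u_1}\min(|\psi|,\kappa/2)\,du$.

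The integral in $\mathcal E$ runs over the same interval $[u_0,u_1]$. Combining the two integrals and taking the positive part, we get
$$\Lambda(h)-\Gamma_0\le\int_0^1\Big(C_1\kappa\gamma\,\omega(u)-\min\big(|\psi(u)|,\tfrac\kappa2\big)\Big)_+du+Ce^{-k/2}.\tag{12}$$
The right side is nonnegative and does not depend on $h$.

**Step 4: averaging over the cost.** The set where $C_1\gamma\omega(u)>1/2$ has measure at most $2e\cdot\exp(-k/(4C_1^2))$. Since $\omega\in L^2$, it contributes at most $Ce^{-c_0k}$ to (12).

Fix any other $u$, and suppose the integrand is positive. Then $|\psi(u)|<C_1\kappa\gamma\omega(u)\le\kappa/2$. By (8), both $\alpha A(u)$ and $\beta B(u)$ are at least $\kappa/2$. It follows that
$$\Big|\operatorname{logit}c+\operatorname{logit}\pi+\log\frac{A(u)}{B(u)}\Big|\le\frac{|\psi(u)|}{\kappa/2}\le2C_1\gamma\omega(u),$$
$$\kappa\le M(u):=\min\{1,\ 2\pi A(u),\ 2(1-\pi)B(u)\}.$$
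The first line confines $\operatorname{logit}c$ to a fixed interval, whose probability is at most $(4C_1\omega(u)+1)Q_\mu(\gamma)$. The second bounds the integrand by $C_1\gamma\omega(u)M(u)$. As $\omega\ge1$, the expectation of (12) is at most
$$C\gamma Q_\mu(\gamma)\int_0^1\omega^2M\,du+Ce^{-c_0k}.$$
By (6), $0\le M\le1$ and $\int M\le2\bar\pi$. Under these constraints the integral is largest when $M$ is the indicator of $\{\min(u,1-u)\le\bar\pi\}$. It is thus at most $2\bar\pi\log(e^2/\bar\pi)\le C\bar\pi\log(1/\bar\pi)$. ∎

## B.4 Proofs of Lemma 6.1 and Theorem 6.2

*Proof of Lemma 6.1.* Let $Y$ be a fair bit, with $X\sim P_+$ if $Y=1$ and $X\sim P_-$ otherwise. With $t=\beta/(\alpha+\beta)$,
$$\Lambda(g)=2(\alpha+\beta)\,\mathbb E[g(X)(Y-t)].$$
Let the classifiers be $f_1,\dots,f_N$. Put $\xi=\eta/(4N)$ and $s_0=0$. Given $s_{i-1}$, let $p_i=\mathbb E[Y\mid s_{i-1},f_i]$. Define $s_i$ as the empirical label mean on each cell of $(s_{i-1},f_i)$, rounded to a multiple of $\xi$. There are $O(1/\xi)$ cells. So polynomially many fresh samples give $\mathbb E|s_i-p_i|\le2\xi$ for all $i$, with probability $0.999$.

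For any classifier $g$ that is a function of $(s_{i-1},f_i)$,
$$\mathbb E\big[(g-\mathbb I[s_i\ge t])(Y-t)\big]=\mathbb E\big[(g-\mathbb I[s_i\ge t])(p_i-t)\big]\le\mathbb E|s_i-p_i|,$$
because $(g-\mathbb I[s_i\ge t])(s_i-t)\le0$. Apply this to $g=f_i$ and $g=\mathbb I[s_{i-1}\ge t]$. Each step loses at most $4\xi$ in gain, so $s=s_N$ works. ∎

*Proof of Theorem 6.2.* Suppose all subroutines succeed. Each replacement raises some $\Lambda_z(f_z)\in[0,2]$ by more than $\eta$. So there are at most $2|Z|/\eta=2^{O(k)}$ replacements, and $2^{O(k)}$ subroutine calls. We halt if these bounds are exceeded. Using fresh samples and failure probability $2^{-Ck}$ per call, all calls succeed with probability $0.999$.

Each new classifier refers to only one earlier classifier. It is therefore evaluated along a chain of length $2^{O(k)}$, in time $d^{O(k)}$. The total time is $d^{O(k)}$.

The last round makes no replacement. Hence $\Gamma(z)\ge\mathrm{Val}(W_f;z)-6\eta$ for all $f\in\mathcal F$ and $z\in Z$. Round any $(\alpha,\beta)\in[0,2]^2$ down to $Z$. This changes every gain by at most $\eta$ and does not increase the penalty in $\mathrm{Val}$. So the pool is stable, and Thm. 5.4 and Lemma 6.1 give (2). ∎

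## B.5 Proof of Theorem 6.3

Here $X\sim G$. Put $y(x)=\mathbb E[Y\mid X=x]$ and $t=1-c$, so that $\Lambda(g)=G[g\,(y-t)]$. All function norms are under $G$. Since $\widetilde Q_\mu(\gamma)\ge\gamma/2$, errors of order $1/k$ can be absorbed.

We use two standard facts. Two halfspaces with equal thresholds and unit normals $w,w'$ disagree on mass at most $C\|w-w'\|$. The part of the Hermite expansion of a halfspace above degree $K$ has $L^2$ norm at most $CK^{-1/4}$ [18].

**Step 1: the algorithm.** Let $V_0$ be any line through the origin. For $i=0,\dots,T-1$, with $T=k^5$, do the following.

- Let $\mathcal P_i$ be the span of products of a polynomial of degree at most $k^4$ on $V_i$ and a polynomial of degree at most $k$ on $V_i^\perp$.
- Compute $q_i\in\mathcal P_i$ within $L^2$ distance $1/k$ of the projection of $y$ onto $\mathcal P_i$. Empirical Hermite coefficients from $n$ examples have variance at most $1/n$. So $n=CTk^2\dim\mathcal P_i$ makes all rounds succeed with probability $0.999$.
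- Let $\Sigma_i=G[\nabla_\perp q_i\nabla_\perp q_i^{\top}]$, where $\nabla_\perp$ is the gradient along $V_i^\perp$. Form $V_{i+1}$ by adding to $V_i$ the eigenvectors of $\Sigma_i$ with eigenvalue above $k^{-2}$.

We have $\operatorname{tr}\Sigma_i\le k\|q_i\|_2^2\le4k$. Hence $\dim V_T\le1+4k^8$ and $\dim\mathcal P_i\le d^{O(k)}2^{\mathrm{poly}(k)}$.

Take a $1/k$-net of the unit sphere of $V_T$, of size $2^{\mathrm{poly}(k)}$. Output the point of the net that minimizes the empirical version of $J_\mu$. Uniform convergence over thresholds, Hoeffding's inequality and a union bound show that $\mathrm{poly}(k)$ fresh examples and costs estimate $J_\mu$ to within $1/k$ on the whole net, with probability $0.999$.

It remains to show that every unit $w$ has a unit $w_0\in V_T$ with $J_\mu(w_0)\le J_\mu(w)+C\gamma\widetilde Q_\mu(\gamma)$.

**Step 2: choosing $w_0$.** The spaces $V_{i+1}\cap V_i^\perp$ are mutually orthogonal. So for some $i<T$, the projection of $w$ onto this space has squared norm at most $k^{-5}$. Write $w=\rho w_0+\sigma v$, with $\rho,\sigma\ge0$ and unit vectors $w_0\in V_i$ and $v\perp V_i$ (omit $v$ if $\sigma=0$).

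If $\sigma\le1/k$, then $J_\mu(w_0)\le J_\mu(w)+C/k$ and we are done. Otherwise the projection of $v$ onto $V_{i+1}$ has squared norm at most $k^{-3}$, so
$$\|\partial_vq_i\|_2^2=v^\top\Sigma_iv\le4k\cdot k^{-3}+k^{-2}=5k^{-2}.\tag{13}$$

**Step 3: averaging out $v$.** Let $h=\mathbb I[w\cdot x\ge\tau]$ with $\tau$ finite. Put $z=w_0\cdot x$ and $b(z)=(\tau-\rho z)/\sigma$. Let $\mathbb E_v$ average over the coordinate $v\cdot x$, so that $\mathbb E_vh=\bar\Phi(b(z))$. We claim that
$$\Lambda(h)-\Lambda(\mathbb E_vh)=G[y\,(h-\mathbb E_vh)]\le C_2\gamma\,\mathbb E\varphi(b(z))+C/k.\tag{14}$$

Let $\xi$ have density proportional to $(\sin(x/4)/x)^4$. It has finite variance, and its characteristic function vanishes outside $[-1,1]$. Put $\lambda=\sqrt k/2$ and
$$\tilde h(x)=\mathbb P_\xi[w\cdot x+\sigma\xi/\lambda\ge\tau].$$
By Taylor's theorem and (5),
$$\|h-\tilde h\|_1\le\mathbb E\big|\bar\Phi(\tau-\sigma\xi/\lambda)-\bar\Phi(\tau)\big|\le C\gamma\sigma\varphi(\tau)+C/k=C\gamma\,\mathbb E\varphi(b(z))+C/k.\tag{15}$$

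Next, $\tilde h$ is within $L^2$ distance $C/k$ of $\mathcal P_i$. It depends only on $z$ and $v\cdot x$, so there are two tails to bound.

- It is an average of halfspaces. So its part of degree above $k^4$ in $z$ has norm at most $C/k$.
- For fixed $z$, Fourier inversion writes $\tilde h-\frac12$ as an integral of $\sin(a(v\cdot x-b(z)))$ over $0<a<\lambda$, with weight at most $1/a$ in absolute value. The squared Hermite coefficients of $e^{\mathrm iax}$, in modulus, are the Poisson$(a^2)$ probabilities. So its part above degree $k$ has norm at most $a^{k+1}/\sqrt{(k+1)!}$. The part of $\tilde h$ of degree above $k$ in $v\cdot x$ therefore has norm at most $\lambda^{k+1}/\sqrt{(k+1)!}\le(e/4)^{k/2}$.

The operator $\mathbb E_v$ is an orthogonal projection that preserves $\mathcal P_i$. Hence
$$G[y(\tilde h-\mathbb E_v\tilde h)]=G[q_i(\tilde h-\mathbb E_v\tilde h)]+O(1/k)=G[(q_i-\mathbb E_vq_i)\tilde h]+O(1/k).$$
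The Gaussian Poincaré inequality and (13) bound this by $C/k$. Together with (15), this proves (14).

**Step 4: averaging over the cost.** Use the uniform variable $u=\bar\Phi(z)$. Let $p$ be the derivative of the least concave majorant of $u'\mapsto G[y\,\mathbb I[u\le u']]$ on $[0,1]$. It does not depend on $c$ or $\tau$. The best threshold for $w_0$ has gain $\int_0^1(p-t)_+du$.

The function $\mathbb E_vh=\bar\Phi(b)$ is nonincreasing in $u$, so it is a mixture of threshold rules for $w_0$. Hence
$$\Lambda(\mathbb E_vh)\le\int_0^1\bar\Phi(b)(p-t)\,du\le\int_0^1(p-t)_+\,du-\int_0^1\bar\Phi(|b|)\,|p-t|\,du .$$
With (14), the gain of $h$ exceeds the best gain for $w_0$ by at most
$$\int_0^1\varphi(b)\Big(C_2\gamma-\frac{|p-t|}{1+|b|}\Big)du+\frac Ck\ \le\ C_2\gamma\int_0^1\varphi\Big(\Big(\frac{|p-t|}{C_2\gamma}-1\Big)_+\Big)du+\frac Ck .$$
The inequality holds because the left integrand is positive only when $|b|>|p-t|/(C_2\gamma)-1$.

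The right side does not depend on $\tau$. For each $u$, split the range of $t=1-c$ into intervals of length $\gamma$ and sum the Gaussian tail. The expectation over $c$ is at most $C\gamma\widetilde Q_\mu(\gamma)$, as required. ∎

## B.6 Proof of Theorem 7.1

**Step 1: one-dimensional witnesses.** Let $\lambda=\sqrt{Dk}$ for a large absolute constant $D$. Gaussian hypercontractivity [20] and Hölder's inequality give $\|q\|_2\le3^k\|q\|_1$ for polynomials of degree at most $k$. For such a $q$ with $\|q\|_1\le2$,
$$|\mathbb E[q(x)e^{\mathrm i\lambda x}]|\le2\cdot3^k\,\mathbb P[\mathrm{Poisson}(Dk)\le k]^{1/2}\le2\cdot3^k(De^{1-D})^{k/2}\le\frac{0.01}\lambda .$$
Let $h_a=\mathbb I[x\ge0]$ and $h_b=\mathbb I[|x|\le1/\lambda]$. For large $D$,
$$\mathbb E[h_a\sin\lambda x]=\varphi(0)\,e^{-\lambda^2/2}\!\int_0^\lambda e^{t^2/2}dt\ge\frac{0.39}\lambda,$$
$$\mathbb E[h_b\cos\lambda x]\ge0.54\,\mathbb Eh_b,\qquad\mathbb Eh_b\ge\frac{0.75}\lambda .$$
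A polynomial with $\|q\|_1>2$ is at distance at least 1 from both indicators. So the $L^1$ distance to polynomials of degree at most $k$ is at least $0.3/\lambda$ for $h_a$, and at least $\frac12\mathbb Eh_b$ for $h_b$.

By $L^1$–$L^\infty$ duality, in each case there is $g:\mathbb R\to[-1,1]$ orthogonal to all these polynomials, such that
$$\text{(a)}\ \ \mathbb E[gh_a]\ge c_2\gamma\ \text{ with }c_2\le1,\qquad\text{(b)}\ \ \mathbb E[gh_b]\ge\tfrac12\mathbb Eh_b .$$

**Step 2: the instances.** For a unit vector $v$, let $g_v(x)=g(v\cdot x)$ and
$$dP_+=(1+(1-\theta)g_v)\,dG,\qquad dP_-=(1-\theta g_v)\,dG .$$
These are probability measures satisfying Assumption 3.1. By (9),
$$\Lambda(f)=(\alpha-\beta)Gf+\vartheta\,G[fg_v],\qquad\vartheta:=\alpha(1-\theta)+\beta\theta\in[\min(\alpha,\beta),1].\tag{16}$$

Random sign vectors and Hoeffding's inequality give $N=\lfloor e^{\sqrt d/5}\rfloor$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. For two of them, the Hermite expansion of $g$ gives
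$$|G[g_vg_{v'}]|\le d^{-(k+1)/4}\le\nu^2/2 .$$

Let $|\chi|\le1$, and suppose $|G[\chi g_v]|>\nu$ for $m$ of the vectors. Cauchy–Schwarz, applied to the signed sum of these $g_v$, gives $m^2\nu^2\le m+m^2\nu^2/2$. So $m\le2/\nu^2$.

Let the oracle answer $G\chi$ for both classes when $|G[\chi g_v]|\le\nu$, and answer exactly otherwise. Fix the algorithm's coins and the cost $c$, and consider the run in which every answer is $G\chi$. For all but $2(e^{d^{1/3}}+1)/\nu^2$ vectors $v$, the true run equals this run and its output has $|G[f_cg_v]|\le\nu$.

For large $d$ and $k\le d^{1/4}$, the exceptional fraction is at most $\nu$. Averaging over $v$, the coins and $c$, some $v$ has $\mathbb E|G[f_cg_v]|\le2\nu$. For this $v$, (16) gives
$$\mathbb E\,\Lambda(f_c)\le\mathbb E(\alpha-\beta)_++2\nu.\tag{17}$$

**Step 3: the competitor.** A constant classifier has gain $(\alpha-\beta)_+$ at every cost. Recall that $\ell=\log(\alpha/\beta)$. If $|\ell|\le1$, then $c\ge(1-\pi)/e$ and $1-c\ge\pi/e$, so $\min(\alpha,\beta)\ge\pi(1-\pi)/e$.

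(a) If $|\ell|\le c_2\gamma/2$, then $|\alpha-\beta|\le c_2\gamma\min(\alpha,\beta)$. By (16), the halfspace $h_a(v\cdot x)$ has gain at least
$$\frac{\alpha-\beta}2+c_2\gamma\min(\alpha,\beta)\ge(\alpha-\beta)_++\frac{c_2\gamma}2\min(\alpha,\beta).$$

(b) If $-1/5\le\ell\le0$, then $\alpha\le\beta\le5\alpha/4$, so $(\alpha-\beta)_+=0$. By (16), the slab $h_b(v\cdot x)$ has gain at least $\frac\alpha4\mathbb Eh_b\ge c_3\gamma\alpha$.

Subtracting (17) proves both parts. ∎

## B.7 Proof of Corollary 7.2

Covering a unit interval by intervals of length $\gamma$ gives $Q_\mu(\gamma)\ge\gamma Q_\mu(1)/2$. So $\gamma Q_\mu(\gamma)\ge Q_\mu(1)/(2k)$. This absorbs $e^{-c_0k}$ in (2), and it absorbs $2\nu$ once $d\ge d_0(\mu)$. The upper bound follows.

For the lower bound, choosing $\pi$ places the window $\{|\ell|\le c_1\gamma\}$ anywhere on the log-odds line. It suffices to find a window of mass $\Omega(Q_\mu(\gamma))$ whose center lies in a bounded set independent of $k$, since $\pi(1-\pi)$ is then bounded below.

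- If the support is compact, cover a nearly maximizing interval of length $\gamma$ by $O(1)$ windows, and take the heaviest.
- If there is an atom, center the window on it, and use $Q_\mu\le1$.
- If $\operatorname{logit}c$ has a bounded density, then $Q_\mu(\gamma)=O(\gamma)$. Cover a bounded interval of mass at least $1/2$ by $O(1/\gamma)$ windows. The heaviest has mass $\Omega(\gamma)$. ∎
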